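# Tail Bounds for Nondeterministic Recursive Probabilistic Programs: Local Certificates That Are Complete up to a Deadline Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Fu showed that ranking measure functions, which attach one number to each stack frame, are sound and complete for bounding the expected termination time $T$ of nondeterministic recursive probabilistic programs. We extend this theorem from the expectation to tail probabilities, in the same language (integer variables, discrete sampling, demonic branching, no global variables or return values). Our certificates attach a function of one real variable to each frame, and are checked without reference to the call stack.

First, they are sound and contain the theorem of Chatterjee and Fu as a special case. Second, suppose that all schedulers satisfy $\mathbb P(T>n)\le b(n)$ for all $n$, where $b$ meets a regularity condition that covers polynomial, stretched-exponential and exponential bounds. Then for each $n$ some certificate proves $\mathbb P(T>Cn)\le 3b(n)$, where $C$ depends only on the regularity constant. Third, without regularity, any single valid bound $\mathbb P(T>n)\le\alpha$ can be certified with probability $3\alpha$ and deadline $O(n\log\log(1/\alpha))$ as $\alpha\to0$. Finally, this stretch is optimal up to a factor $O(\log\log\log(1/\alpha))$ among sound methods that ignore the order of two consecutive calls.

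## 1. Introduction

*Ranking supermartingales.* A ranking supermartingale is a nonnegative quantity that decreases in expectation at every step of a probabilistic program [2]. It bounds the expected termination time under all resolutions of nondeterminism.

*Recursion and locality.* The state of a recursive program includes its call stack, so a ranking supermartingale is a function of unboundedly many frames. The main theorem of Chatterjee and Fu [1, Theorem 1] removes this dependence. A program has bounded expected termination time exactly when it has a *ranking measure function* that is finite at the initial frame. Such a certificate is *local*: it is defined on single frames, and each of its conditions concerns a single statement. A function can therefore be analysed once for all its callers.

*Tail probabilities.* An expectation gives only the bound $O(1/n)$ on the probability of running for more than $n$ steps, and gives nothing if it is infinite. Local reasoning about tails is harder than local reasoning about expectations. A scheduler that maximizes expected time can treat each frame separately. A scheduler that tries to miss a deadline takes account of the elapsed time and of every pending frame.

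*Previous results: complete rules.*

- Supermartingales characterize reachability probabilities [3]. After adding a step counter, this yields complete certificates for tail bounds. For recursive programs they are functions of the time and the whole stack.
- Complete rules for almost-sure termination are known for discrete programs with bounded nondeterminism [4, 5], and for a higher-order language without nondeterminism [6]. These certificates are also functions of the whole state.

*Previous results: tail bounds.*

- In [1], exponential and $O(n^{-1/2})$ tails follow from sufficient conditions on the increments of a supermartingale.
- Higher moments give sound polynomial bounds, both without recursion [7] and with it [8]. Kura, Urabe and Hasuo [7] show that their moment bounds are not tight under nondeterminism, and list completeness and compositionality as open directions.
- There are sound methods for probabilistic recurrence relations [9, 10], and asymptotically optimal bounds for finite probabilistic pushdown automata [11].
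- Zhou, Wang and Reps [12] propagate surrogate distributions through finite cost expressions without nondeterminism.

*The open question.* To our knowledge, no local certificate has been shown to be complete, even approximately, for tail bounds of programs with both recursion and nondeterminism.

*Our results.* We use the language of [1] and replace the numbers in a ranking measure function by *profiles*. A profile bounds the expected, possibly discounted, overrun of every deadline. Addition becomes convolution, and the rule is otherwise unchanged.

- *Soundness and exactness.* The rule is sound, and it is exact at deadline zero. Without discounting, this is [1, Theorem 1].
- *Regular tail bounds.* If a regular bound $b$ (Definition 2) is valid, then for each $n$ some certificate proves probability at most $3b(n)$ at deadline $Cn$. A single absolute constant $C$ serves for all polynomial, stretched-exponential and exponential bounds. The expected termination time may be infinite.
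- *Arbitrary tail bounds.* Every valid bound $\alpha>0$ at deadline $n$ is certified as $3\alpha$ at deadline $O(n\log\log(1/\alpha))$, for small $\alpha$.
- *Lower bound.* A stretch of order $\log\log(1/\alpha)/\log\log\log(1/\alpha)$ is necessary for our rule, and for every sound method that ignores the order of consecutive calls.

As in [1], completeness means that a certificate exists. We make no claim about computing one.

*Technical contributions.* Several ingredients are known.

- Without discounting, profiles are compared in the increasing convex order, whose lattice structure is described by Kertz and Rösler [13].
- Whittle's integral for bandit superprocesses [14, 15, 16] takes an envelope over actions, reads it as a distribution, and combines such distributions independently. Our rule applies this idea to sums and to recursion.
- Our bound for sums of dependent variables is due to Meilijson and Nádas [17].
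- Exactness at deadline zero uses the additive structure of [1] and the product structure of one-exit recursive Markov decision processes [18].

The main new step is to control the error when an envelope is taken at every level of an unbounded recursion. We split the execution into phases, dominate each phase by a Brownian hitting time, and show that this domination survives every operation of the rule. The full proofs are in the appendices.

## 2. Recursive Probabilistic Programs

### 2.1 Basic Notations

We write $\mathbb N=\{1,2,\dots\}$ and $t^+=\max\{t,0\}$, and use the convention $0\cdot\infty=0$. The empty word is $\varepsilon$. Functions are compared pointwise.

### 2.2 The Syntax

A program is a finite list of functions with local integer variables and call-by-value parameters. There are no global variables or return values. Function bodies are built from assignments, **skip**, calls, sequencing, conditionals, loops, and the demonic branch **if** $\star$ **then** … **else** … **fi**. An assignment may read sampling variables. These are drawn afresh from fixed distributions on $\mathbb Z$, whose supports may be infinite.

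### 2.3 The Semantics

We restate the semantics of [1] in a compact form. A *stack element*, or frame, is a triple $(\mathsf f,\ell,\nu)$ of a function name, a label and a valuation. Let $\mathcal E$ be the countable set of stack elements whose label is not terminal. A *configuration* is a finite word over $\mathcal E$, with the top of the stack on the left.

Each $c\in\mathcal E$ has a set $\mathrm{Mv}(c)$ of *moves*. A move is a probability distribution on words of length at most two.

- An assignment has one move, the distribution of the updated stack element.
- A conditional or loop test has one move, concentrated on the successor selected by the test.
- A call has one move, concentrated on $c_1c_2$. Here $c_1$ is the initial stack element of the callee, and $c_2$ is the caller at its next label.
- A demonic branch has two moves, each concentrated on one successor.

Terminal stack elements are erased from these words. A word of length two occurs only in a move that gives it probability one.

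In a configuration $cw$, a *scheduler* chooses $\delta\in\mathrm{Mv}(c)$, and the next configuration is $vw$ with probability $\delta(v)$. Schedulers may randomize and may read the whole history, including past samples. We write $\mathbb P^\sigma_w$ and $\mathbb E^\sigma_w$ for probability and expectation under the scheduler $\sigma$ from $w$. For a nonnegative function $\Phi$ on configurations, put
$$\operatorname{pre}\Phi(cw)=\max_{\delta\in \mathrm{Mv}(c)}\sum_v\delta(v)\,\Phi(vw).$$

## 3. Termination Questions

The termination time $T$ is the number of steps until the configuration is $\varepsilon$, and is $\infty$ if this never happens. Fix a *discount rate* $\kappa\ge0$, and let
$$\varphi(t)=\int_0^{t^+}e^{-\kappa y}\,dy .$$
For $\kappa=0$ this is $t^+$.

**Definition 1 (Worst-case quantities).** For a configuration $w$ and $t,x\ge0$, let
$$\overline T(w)=\sup_\sigma\mathbb E_w^\sigma (T),\qquad \overline P(w,t)=\sup_\sigma\mathbb P^\sigma_w(T>t),\qquad V_\kappa(w,x)=\sup_\sigma\mathbb E^\sigma_w\,\varphi(T-x).$$

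Thus $V_0(w,0)=\overline T(w)$, and bounded termination means $\overline T(w)<\infty$. For $t>x$ we have
$$\varphi(t-x)\,\overline P(w,t)\le V_\kappa(w,x),\qquad \kappa V_\kappa(w,x)\le\overline P(w,x).\tag{1}$$

**Definition 2 (Regular bounds).** Let $b:\mathbb N\to(0,\infty)$ be nonincreasing with $b(1)\ge1$, and put
$$D_i=2+\ln\frac{b(2^i)}{b(2^{i+1})}\qquad(i\ge0).$$
For $L\ge2$, we call $b$ *$L$-regular* if $D_i\le L\,D_{i+1}$ for all $i$.

Regularity only forbids a steep fall followed at once by a much flatter stretch. For all $p,\lambda>0$, the functions $n^{-p}$, $e^{-\lambda n^p}$ and $1/\ln(n+1)$ are $2$-regular after multiplication by any constant that makes $b(1)\ge1$. In the first two cases $D_i$ is nondecreasing, and in the third it lies in $[2,3]$.

## 4. Local Certificates for Tail Probabilities

### 4.1 Ranking Profile Functions

**Definition 3 (Profiles).** A *profile* of rate $\kappa$ is a function on $[0,\infty)$ of the form
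$$g(x)=a+\mathbb E\,\varphi(Y-x),$$
subject to the following conventions.

- If $\kappa>0$, then $a=0$ and $Y$ takes values in $[0,\infty]$.
- If $\kappa=0$, then $a\in[0,\infty]$ and $Y\ge0$ is integrable. We take $Y=0$ when $a=\infty$.

If $g_1,g_2$ are given by $(a_1,Y_1)$ and $(a_2,Y_2)$, their *convolution* $g_1*g_2$ is given by $(a_1+a_2,Y_1+Y_2)$ with $Y_1,Y_2$ independent. The profile of one step is $\tau(x)=\varphi(1-x)$.

**Lemma 1.** *A profile is nonincreasing, and determines $a$ and the law of $Y$. Profiles are closed under pointwise suprema and countable convex combinations, and form a complete lattice with least element $0$. Convolution is commutative and associative, with unit $0$. In each argument it is monotone and commutes with countable convex combinations. Moreover,*
$$(g_1*g_2)(x)=g_2(x)+\mathbb E\Big[e^{-\kappa(Y_2-x)^+}g_1\big((x-Y_2)^+\big)\Big].\tag{2}$$

**Definition 4 (Ranking profile functions).** Let $h$ assign a profile of rate $\kappa$ to every $c\in\mathcal E$. Extend it by $h(\varepsilon)=0$ and $h(c_1\cdots c_m)=h(c_1)*\cdots*h(c_m)$. We call $h$ a *ranking profile function* of rate $\kappa$ if
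$$\tau*\sum_v\delta(v)\,h(v)\ \le\ h(c)\qquad\text{for all }c\in\mathcal E,\ \delta\in\mathrm{Mv}(c).\tag{R}$$
It *certifies* $(t,\alpha)$ at $c$ if $h(c)(x)\le\alpha\,\varphi(t-x)$ for some $x\in[0,t)$.

At a call, (R) reads $\tau*h(c_1)*h(c_2)\le h(c)$. At a demonic branch, it requires $\tau*h(c')\le h(c)$ for both successors $c'$. A certified pair remains certified if $t$ or $\alpha$ is increased. By Lemma 1 and the Knaster–Tarski theorem, there is a least ranking profile function of each rate, which we denote by $\bar h_\kappa$.

**Remark 1.** Let $\kappa=0$. At $x=0$, (R) becomes conditions (C1)–(C5) of [1] for a ranking measure function with decrement $1$. Conversely, such a function satisfies (R) when its values are read as constant profiles.

**Remark 2.** The choice of order matters. Suppose a scheduler can choose between time $1$ and a time uniform on $\{0,2\}$. The least upper bound in the usual stochastic order has mean $3/2$, so that order already loses the exact expectation. For $\kappa=0$, the supremum of the two profiles has the correct value $1$ at $x=0$.

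### 4.2 Soundness and Completeness

**Lemma 2 (Soundness).** *Every ranking profile function $h$ of rate $\kappa$ satisfies $V_\kappa(w,x)\le h(w)(x)$ for all $w$ and $x$. This remains true if, at each step, the scheduler may choose which element of the configuration to execute.*

**Lemma 3 (Exactness at zero).** *For all $\kappa\ge0$ and $c\in\mathcal E$, we have $\bar h_\kappa(c)(0)=V_\kappa(c,0)$.*

For $x>0$, the least certificate may exceed the true value. Formula (2) shows why: it lets the callee's decisions depend on the time that its caller will need later. The next lemma bounds the total effect of this advantage.

**Lemma 4 (Multi-scale bound).** *Let $n_1,\dots,n_r\in\mathbb N$, $d_1,\dots,d_r\ge2$ and $K\ge1$. Let $N\ge48K\sum_j n_j$ and $\kappa N\le\ln2$. Put $d_0=0$, $p_0\equiv1$, and $p_j(w)=\overline P(w,n_j)$ for $j\ge1$. Then for every $c\in\mathcal E$,*
$$\bar h_\kappa(c)(N)\le 2V_\kappa(c,n_r)+2n_re^{d_r}p_r(c)+12\sum_{j=1}^r n_j\,p_{j-1}(c)\,e^{d_{j-1}-(K-1)d_j}.\tag{3}$$

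*Key Proof Ideas.*

1. *Phases.* A configuration $w$ is in phase $j$ if $j$ is the least positive index with $p_j(w)\le e^{-d_j}$. Each phase has an exponential supermartingale $M_j$, which is close to $1$ when the phase is unlikely to be entered.
2. *From stacks to frames.* The $M_j$ depend on the whole stack, but the ratios $M_j(cw)/M_j(w)$ telescope over calls. We take the largest profile for $c$ that respects the resulting bound in every admissible context $w$. This profile depends on $c$ alone.
3. *From numbers to distributions.* Hitting times of Brownian motion with drift turn products into convolutions, and depend concavely on the ratio. A comonotone coupling combines the phases.

Together, these lemmas give our main result.

**Theorem 1.** *For every program of Section 2 and every $c\in\mathcal E$, the following hold.*

1. *(Soundness.) If a ranking profile function certifies $(t,\alpha)$ at $c$, then $\overline P(c,t)\le\alpha$.*
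2. *(Expectation.) Every ranking profile function $h$ of rate $0$ satisfies $\overline T(c)\le h(c)(0)$, with equality for $\bar h_0$.*
3. *(Regular bounds.) Let $b$ be $L$-regular, and suppose that $\overline P(c,n)\le b(n)$ for all $n\in\mathbb N$. For every $n$ there is a rate $\kappa$ such that $\bar h_\kappa$ certifies $(3000Ln,\ 3b(n))$ at $c$.*

   *If also $\sum_{i\ge n}b(i)\le B\,n\,b(n)$ for some $B\ge1$ and all $n$, then the single function $\bar h_0$ certifies $(3000Ln,\ B\,b(n))$ at $c$ for all $n$.*
4. *(Arbitrary bounds.) Suppose that $\overline P(c,n)\le\alpha$ for some $n\in\mathbb N$ and $\alpha\in(0,1)$. Let $r=\max\{1,\lceil\log_2\ln(1/\alpha)\rceil\}$. There is a rate $\kappa$ such that $\bar h_\kappa$ certifies $(576rn,\ 3\alpha)$ at $c$.*

By Remark 1, item 2 is the theorem of Chatterjee and Fu.

**Example 1.** Suppose that $\overline P(c,n)=\Theta(n^{-p})$. A bound on the expectation yields only $O(1/n)$ when $p>1$, and no finite bound exists when $p<1$. Item 3 certifies $O(n^{-p})$ for every $p>0$, with a single certificate when $p>1$. Likewise, for every $p>0$, a tail $e^{-\Omega(n^p)}$ holds exactly when it can be certified.

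The theorem also has a consequence that does not mention certificates.

**Corollary 1 (Evaluation order).** *Under the hypothesis of item 3, every scheduler that interleaves the pending frames arbitrarily satisfies $\mathbb P(T>3000Ln)\le3b(n)$ from $c$. Under the hypothesis of item 4, every such scheduler satisfies $\mathbb P(T>576rn)\le3\alpha$.*

### 4.3 Lower Bound for the Stretch

The factor $r$ in item 4 cannot be replaced by a constant. Let $W$ be the following program, where the sampling variable `geo` equals $i\ge1$ with probability $2^{-i}$.

```
f(k,t,s)     { if k >= 1 then left(k,t,s); right(k,t,s)
               else skip fi }
left(k,t,s)  { if * then while s >= 1 do s := s - k od
               else right(k,t,s) fi }
right(k,t,s) { i := geo;
               if i >= t + 1 then f(k-1,t,s) else skip fi }
```

Let $W'$ be obtained by exchanging the two calls in `f`.

**Theorem 2.** *For all large $J$ there are an initial stack element $c_J$ of `f`, an integer $n_J$ and a number $\alpha_J>0$, with $\alpha_J\to0$, such that*
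$$\overline P_W(c_J,n_J)\le\alpha_J,\qquad \frac{\overline P_{W'}(c_J,\rho_Jn_J)}{\alpha_J}\to\infty,\qquad\text{where }\ \rho_J=\frac{\ln\ln(1/\alpha_J)}{50\ln\ln\ln(1/\alpha_J)}.$$
*Hence, for any constant $C$ and all large $J$, no sound method that draws the same conclusions for $W$ and $W'$ proves $\overline P_W(c_J,\rho_Jn_J)\le C\alpha_J$. This applies to ranking profile functions.*

*Key Proof Ideas.* In `left`, the scheduler either spends time in the loop or makes an extra attempt to recurse. In $W'$ it already knows whether `right` reached the bottom of the recursion, and it spends the time only when the extra attempt is no longer needed. In $W$ it has to decide first.

## 5. Conclusion and Future Work

Replacing numbers by profiles extends the local certificates of [1] from the expected termination time to its tail. Up to a factor $3$ in probability, the extension is complete with a constant deadline stretch for regular bounds, and with a doubly logarithmic stretch in general.

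A triply logarithmic gap remains between Theorems 1 and 2, and we have not optimized the constants. Our proofs use the absence of return values and global variables. Removing this restriction is left open, as is finding classes of profiles suitable for automatic synthesis.

## Appendix A. Properties of Profiles and Values

**Proof of Lemma 1.** Profiles are nonincreasing because $\varphi$ is nondecreasing.

Let $\kappa=0$. The finite profiles are exactly the nonnegative, convex, nonincreasing, $1$-Lipschitz functions. One recovers $a=\lim_{x\to\infty}g(x)$ and $\mathbb P(Y>x)=-g'_+(x)$. The only other profile is the constant $\infty$.

Let $\kappa>0$. Put $\hat g(z)=\kappa z\,g(\kappa^{-1}\ln(1/z))$ for $0<z\le1$, and $\hat g(0)=0$. Then $g$ is the profile of $Y$ exactly when $\hat g(z)=\mathbb E(z-e^{-\kappa Y})^+$. The functions of this form are exactly the convex, nondecreasing, $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. The right derivative is the distribution function of $e^{-\kappa Y}$ on $[0,1)$.

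Both descriptions are preserved by suprema and countable convex combinations. The algebraic laws follow from the definition of convolution. Formula (2) is obtained by taking expectations in
$$\varphi(Y_1+Y_2-x)=\varphi(Y_2-x)+e^{-\kappa(Y_2-x)^+}\varphi\big(Y_1-(x-Y_2)^+\big)$$
and adding $a_1+a_2$. It shows that convolution is monotone and affine in $g_1$. By commutativity, the same holds in $g_2$. ∎

Put $a\oplus a'=a+a'-\kappa aa'$. This operation is nondecreasing in both arguments on $[0,1/\kappa]$, where $1/0=\infty$. We have
$$\varphi(s+t)=\varphi(s)\oplus\varphi(t)\quad(s,t\ge0),\qquad (g_1*g_2)(0)=g_1(0)\oplus g_2(0).$$

Call a function $\Phi$ from configurations to $[0,\infty]$ a *monotone supermartingale* if

- $\operatorname{pre}\Phi\le\Phi$ on nonempty configurations, and
- $\Phi(vw)\ge\Phi(w)$ for all $v,w$.

This class contains the constants, and is closed under sums, positive multiples and minima. For a nondecreasing $F:\{0,1,\dots,\infty\}\to[0,\infty]$, let $[F](w)=\sup_\sigma\mathbb E_w^\sigma F(T)$.

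**Lemma 5.**

(a) *$[F](w)=\operatorname{pre}[F(1+\cdot)](w)$ for $w\ne\varepsilon$.*

(b) *$[F]$ is a monotone supermartingale.*

(c) *$V_\kappa(vw,0)\ge V_\kappa(v,0)\oplus V_\kappa(w,0)$.*

**Proof.** For (a), condition on the first step. The remaining scheduler can be chosen separately for each of the countably many successors. Since $F\le F(1+\cdot)$, (a) implies $\operatorname{pre}[F]\le[F]$.

From $vw$, follow any scheduler for $v$ until only $w$ remains, and then start any scheduler for $w$ afresh. The termination time has the law of an independent sum $T_v+T_w$. Taking suprema gives the rest of (b), and also (c). ∎

## Appendix B. Proofs for Section 4.2

### B.1 Soundness and Exactness

**Proof of Lemma 2.** We show by induction on $i$ that, for every $w$ and every scheduler, the profile of $\min\{T,i\}$ is at most $h(w)$. This is clear if $i=0$ or $w=\varepsilon$.

Suppose that $w=ucu'$ and that the first step applies $\delta$ to $c$. By the induction hypothesis and Lemma 1, the profile of $\min\{T,i+1\}$ is at most
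$$\tau*\sum_v\delta(v)h(uvu')=\Big(\tau*\sum_v\delta(v)h(v)\Big)*h(uu')\le h(w).$$
A randomized first choice gives a convex combination of such profiles. Monotone convergence as $i\to\infty$ finishes the proof. ∎

**Proof of Lemma 3.** Let $h(c)$ be the supremum of all profiles $g$ with $g(0)\le V_\kappa(c,0)$. By Lemma 5(c), $h(v)(0)\le V_\kappa(v,0)$ for every word $v$. Since $\varphi(1+t)=\varphi(1)+e^{-\kappa}\varphi(t)$ for $t\ge0$, Lemma 5(a) gives
$$\Big(\tau*\sum_v\delta(v)h(v)\Big)(0)\le\varphi(1)+e^{-\kappa}\sum_v\delta(v)V_\kappa(v,0)\le V_\kappa(c,0)$$
for every $\delta\in\mathrm{Mv}(c)$. The profile on the left therefore takes part in the supremum defining $h(c)$, so (R) holds. Hence $\bar h_\kappa(c)(0)\le V_\kappa(c,0)$. Lemma 2 gives the reverse inequality. ∎

### B.2 Dominating Profiles by Hitting Times

Throughout this subsection, $\kappa N\le\ln2$. The first lemma removes the discount. Its factor $2$ does not grow under convolution.

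**Lemma 6.** *Let $g_1,g_2$ be profiles, let $a_1,a_2\in[0,\infty)$, and let $X_1,X_2\ge0$ be independent and integrable. Suppose that $2g_i(x)\le a_i+\mathbb E(X_i-x)^+$ on $[0,N]$ for $i=1,2$. Then*
$$2(g_1*g_2)(x)\le a_1+a_2+\mathbb E(X_1+X_2-x)^+\qquad\text{on }[0,N].$$

**Proof.** Fix $x\in[0,N]$, and let $Y$ be the variable of $g_2$. Given $Y$, let $Z$ equal $\min\{Y,x\}$ with probability $e^{-\kappa(Y-x)^+}$, and let it equal $0$ otherwise. Take $Z$ independent of $X_1$. By (2),
$$(g_1*g_2)(x)\le g_2(x)+\mathbb E\,g_1(x-Z).\tag{4}$$
For $0\le y<x$ we have $\mathbb P(Z>y)=\mathbb P(Y>y)-\kappa g_2(x)$. For $0\le z\le x$, the definition of a profile gives
$$g_2(z)=\int_z^xe^{-\kappa(y-z)}\,\mathbb P(Y>y)\,dy+e^{-\kappa(x-z)}g_2(x).$$
Consequently,
$$g_2(z)-g_2(x)=\int_z^xe^{-\kappa(y-z)}\,\mathbb P(Z>y)\,dy\ \ge\ \tfrac12\,\mathbb E(Z-z)^+.$$
The hypothesis on $g_2$ now yields
$$2g_2(x)+\mathbb E(Z-z)^+\le a_2+\mathbb E(X_2-z)^+.\tag{5}$$
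This extends to $z<0$ by adding $-z$ to both sides of the case $z=0$. Finally, (4) and the hypothesis on $g_1$ give
$$2(g_1*g_2)(x)\le a_1+2g_2(x)+\mathbb E(X_1+Z-x)^+.$$
Condition on $X_1$ and apply (5) with $z=x-X_1$. ∎

**Lemma 7.** *For each $\lambda>0$ there are nonnegative random variables $X^\lambda(m)$, for real $m\ge1$, with the following properties.*

(a) *$X^\lambda(1)=0$. For $m>1$, the law of $X^\lambda(m)$ has a positive density on $(0,\infty)$ and mean $(4/\lambda)\ln m$.*

(b) *An independent sum of $X^\lambda(m)$ and $X^\lambda(m')$ has the law of $X^\lambda(mm')$.*

(c) *For $y\ge0$, the map $m\mapsto\mathbb E(X^\lambda(m)-y)^+$ is nondecreasing and concave.*

(d) *For $y\ge0$, we have $\mathbb E(X^\lambda(m)-y)^+\le(16/\lambda)\,e^{-\lambda y/16}\,(m-1)$.*

**Proof.** Let $\gamma=\lambda/4$. Let $S_t$ be a Brownian motion with drift $-1$ and variance $2/\gamma$ per unit time, started at $\gamma^{-1}\ln m$. Let $X=X^\lambda(m)$ be its hitting time of $0$. For $m>1$ this has an inverse Gaussian law, whose mean is the starting point [19, Section 3.5]. This gives (a). The strong Markov property gives (b), which implies the monotonicity in (c).

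The process $e^{\gamma S_t}$ is a martingale started at $m$. For $1\le m_0<m<m_1$, it leaves $(m_0,m_1)$ through $m_1$ with probability $\pi=(m-m_0)/(m_1-m_0)$. The time that then remains has the law of $X^\lambda(m_1)$ or $X^\lambda(m_0)$, according to the exit point. Hence
$$\mathbb E(X-y)^+\ge\pi\,\mathbb E(X^\lambda(m_1)-y)^++(1-\pi)\,\mathbb E(X^\lambda(m_0)-y)^+,$$
which is concavity.

With $\theta=\gamma/4=\lambda/16$, the process $e^{\gamma S_t/2+\theta t}$ is a positive martingale. So $\mathbb E e^{\theta X}\le\sqrt m\le m$. Now (d) follows from $\theta(X-y)^+\le e^{-\theta y}(e^{\theta X}-1)$. ∎

Fix $\lambda_1,\dots,\lambda_r>0$. For $\mathbf m\in[1,\infty)^r$ and $x\ge0$, define
$$\Psi(\mathbf m,x)=\inf\Big\{\sum_{j=1}^r\mathbb E\big(X^{\lambda_j}(m_j)-y_j\big)^+\ :\ y_j\ge0,\ \sum_jy_j=x\Big\}.$$
For $a\in[0,\infty)$, say that a profile $g$ is *covered* by $(a,\mathbf m)$ if
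$$2g(x)\le a+\Psi(\mathbf m,x)\qquad\text{for all }x\in[0,N].$$

**Lemma 8.**

(a) *Increasing $a$ or any $m_j$ preserves covering. A supremum of profiles covered by $(a,\mathbf m)$ is covered by $(a,\mathbf m)$.*

(b) *If each $g_i$ is covered by $(a_i,\mathbf m_i)$, then a countable convex combination $\sum_i\pi_ig_i$ is covered by $\sum_i\pi_i(a_i,\mathbf m_i)$, provided that this sum is finite.*

(c) *If $g$ and $g'$ are covered by $(a,\mathbf m)$ and $(a',\mathbf m')$, then $g*g'$ is covered by $\big(a+a',(m_jm'_j)_j\big)$.*

(d) *For each $j$, the profile $\tau$ is covered by $(0,\mathbf m)$, where $m_j=e^{\lambda_j/2}$ and all other coordinates equal $1$.*

**Proof.** Part (a) follows from Lemma 7(c). For (b), fix $(y_j)$, apply Jensen's inequality in each coordinate, and then take the infimum over $(y_j)$.

For (c), we use the coupling of [17]. Any variables $X_j$ with the laws of $X^{\lambda_j}(m_j)$, however dependent, satisfy
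$$\mathbb E\Big(\sum_jX_j-x\Big)^+\le\Psi(\mathbf m,x),\tag{6}$$
because the positive part is subadditive. Equality holds for all $x\ge0$ when $X_j=Q_j(U)$, where $Q_j$ is the quantile function and $U$ is uniform on $(0,1)$. This is clear if $x=0$ or all $m_j=1$. Otherwise, Lemma 7(a) provides $u$ with $\sum_jQ_j(u)=x$. With $y_j=Q_j(u)$, the differences $X_j-y_j$ are either all nonnegative or all nonpositive, which gives equality.

Take two independent families $(X_j)$ and $(X'_j)$ of this kind, for $\mathbf m$ and $\mathbf m'$. By Lemma 6,
$$2(g*g')(x)\le a+a'+\mathbb E\Big(\sum_j(X_j+X_j')-x\Big)^+\qquad\text{on }[0,N].$$
Lemma 7(b) and (6) prove (c).

For (d), the variable $X^{\lambda_j}(e^{\lambda_j/2})$ has mean $2$. Jensen's inequality gives $2\tau(x)\le2(1-x)^+\le(2-x)^+\le\Psi(\mathbf m,x)$. ∎

### B.3 The Multi-Scale Bound

**Proof of Lemma 4.** Write $V=V_\kappa$, and set $\lambda_j=d_j/(3n_j)$. Let $G_0=\emptyset$, and let $G_j=\{w:p_j(w)\le e^{-d_j}\}$ for $1\le j\le r$. Note that $\varepsilon\in G_r$.

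*Step 1: one supermartingale for each phase.* Define
$$R_j(w)=\sup_\sigma\mathbb E_w^\sigma\, e^{\lambda_j\min\{T,n_j\}},\qquad M_j=\min\big\{R_j,\ 1+e^{d_j+d_{j-1}}p_{j-1}\big\}.$$
By Lemma 5, both are monotone supermartingales. They take values in $[1,e^{d_j/3}]$ and equal $1$ at $\varepsilon$. Outside $G_{j-1}$ we have $e^{d_{j-1}}p_{j-1}\ge1$, so $M_j=R_j$ there.

Let $w\in G_j$ be nonempty, and drop the index $j$ from $\lambda,n,d,R$. Applying Lemma 5(a) to $F(t)=e^{\lambda\min\{t,n+1\}}$ gives
$$e^\lambda\operatorname{pre}R(w)=[F](w)\le R(w)+(e^\lambda-1)\,e^{\lambda n-d}.$$
Since $\lambda(n+\tfrac12)\le d/2$ and $d\ge2$,
$$(e^\lambda-1)\,e^{\lambda n-d}\le(e^{\lambda/2}-1)\cdot2e^{\lambda(n+1/2)-d}\le e^{\lambda/2}-1.$$
As $R(w)\ge1$, we obtain $e^\lambda\operatorname{pre}R(w)\le e^{\lambda/2}R(w)$. Together with $M_j\le R_j$, this proves
$$e^{\lambda_j/2}\operatorname{pre}M_j(w)\le M_j(w)\qquad\text{for nonempty }w\in G_j\setminus G_{j-1}.\tag{7}$$

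*Step 2: paying for exits from $G_r$.* Define the monotone supermartingale
$$A(w)=4\min\big\{V(w,0),\ V(w,n_r)+n_re^{d_r}p_r(w)\big\}.$$
Since $\varphi$ is $1$-Lipschitz, $V(w,0)\le V(w,n_r)+n_r$. This has two consequences.

- If $w\notin G_r$, then $A(w)=4V(w,0)$.
- If $w\in G_r$, then (1) and $\kappa n_r\le(\ln2)/48$ give $\kappa V(w,0)\le e^{-2}+\kappa n_r\le\frac12$.

Suppose that $w\in G_r$, $cw\notin G_r$ and $A(cw)<\infty$. Then $V(w,0)\le V(cw,0)<\infty$, and Lemma 5(c) gives
$$A(cw)-A(w)\ge4\big(V(cw,0)-V(w,0)\big)\ge4V(c,0)\big(1-\kappa V(w,0)\big)\ge2V(c,0).\tag{8}$$

*Step 3: the certificate.* For words $v,w$ with $A(vw)<\infty$, put
$$\Gamma(v\mid w)=\Big(A(vw)-A(w),\ \big(M_j(vw)/M_j(w)\big)_{j=1}^r\Big).$$
By monotonicity this lies in $[0,\infty)\times[1,\infty)^r$. Let $\mathcal S(c)$ be the set of profiles $g\le\bar h_\kappa(c)$ that are covered by $\Gamma(c\mid w)$ for every $w\in G_r$ with $A(cw)<\infty$. It contains $0$. By Lemma 8(a), it also contains its supremum, which we call $h(c)$.

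We claim that $h$ satisfies (R). Fix $c$ and $\delta\in\mathrm{Mv}(c)$, and put $g=\tau*\sum_v\delta(v)h(v)$. It suffices to show that $g\in\mathcal S(c)$. Since $h\le\bar h_\kappa$ and $\bar h_\kappa$ satisfies (R), we have $g\le\bar h_\kappa(c)$. Now let $w\in G_r$ with $A(cw)<\infty$.

*Case 1: $cw\notin G_r$.* By Lemma 3 and (8),
$$2g(x)\le2g(0)\le2V(c,0)\le A(cw)-A(w).$$
So $g$ is covered by $\Gamma(c\mid w)$.

*Case 2: $cw\in G_r$.* Let $\delta(v)>0$. Then $A(vw)<\infty$, because $\operatorname{pre}A(cw)\le A(cw)$. We check that $h(v)$ is covered by $\Gamma(v\mid w)$. For $|v|\le1$ this holds by definition.

If $v=c_1c_2$, then $\delta(v)=1$, and so
$$p_r(c_2w)\le p_r(vw)\le\operatorname{pre}p_r(cw)\le p_r(cw).$$
Thus $c_2w\in G_r$. Also $A(c_2w)\le A(vw)<\infty$. Hence $h(c_1)$ is covered by $\Gamma(c_1\mid c_2w)$, and $h(c_2)$ is covered by $\Gamma(c_2\mid w)$. In Lemma 8(c), the differences and ratios telescope to $\Gamma(v\mid w)$.

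By Lemma 8(a,b), the profile $\sum_v\delta(v)h(v)$ is therefore covered by
$$\Big(\operatorname{pre}A(cw)-A(w),\ \big(\operatorname{pre}M_i(cw)/M_i(w)\big)_{i=1}^r\Big).$$
Let $j$ be the least index with $cw\in G_j$. By Lemma 8(c,d), $g$ is covered by the same pair with its $j$-th ratio multiplied by $e^{\lambda_j/2}$. By (7) and the supermartingale inequalities, the resulting pair is at most $\Gamma(c\mid w)$ in every coordinate. This proves the claim, and hence $\bar h_\kappa\le h$.

*Step 4: the empty context.* If $A(c)=\infty$, then $V(c,n_r)=\infty$ and (3) is trivial. Otherwise take $w=\varepsilon$ and $y_j=48Kn_j$. Since $\sum_jy_j\le N$ and profiles are nonincreasing,
$$2\bar h_\kappa(c)(N)\le A(c)+\sum_j\mathbb E\big(X^{\lambda_j}(M_j(c))-y_j\big)^+.$$
Apply Lemma 7(d), using
$$16/\lambda_j\le24n_j,\qquad \lambda_jy_j/16=Kd_j,\qquad M_j(c)-1\le e^{d_j+d_{j-1}}p_{j-1}(c).$$
With the definition of $A$, this gives (3). ∎

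### B.4 Completeness

**Proof of Theorem 1.** Item 1 follows from Lemma 2 and (1). Item 2 follows from Lemmas 2 and 3.

For the other items we use the following observation. Let $\kappa=(\ln2)/N$, and suppose that for some $C$,
$$\overline P(c,n)\le\alpha,\qquad \bar h_\kappa(c)(N)\le2V_\kappa(c,n)+Cn\alpha,\qquad Cn\le N/4.\tag{9}$$
Then (1) gives $\kappa\bar h_\kappa(c)(N)\le9\alpha/4$. Since $\kappa\varphi(2N)=3/4$, the function $\bar h_\kappa$ certifies $(3N,3\alpha)$.

*Item 4.* In Lemma 4, take $n_j=n$, $d_j=2^{r+1-j}$, $K=4$ and $N=192rn$. For every $j$,
$$p_{j-1}(c)\,e^{d_{j-1}-3d_j}\le\alpha e^{-d_j}.$$
For $j\ge2$ this holds because $d_{j-1}=2d_j$. For $j=1$ it holds because $e^{-d_1}\le\alpha$. Since $d_r=2$ and $2e^2+12\sum_{i\ge1}e^{-2^i}<17$, we obtain (9) with $C=17$.

*Item 3.* First let $n=2^k$. Take
$$r=k+2,\qquad n_j=2^{j-1},\qquad d_j=L^{r-j}D_k,\qquad K=2L+1,\qquad N=192Kn.$$
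Then $n_r=2n$ and $\sum_jn_j<4n$, so Lemma 4 applies whenever $\kappa N\le\ln2$. For $1\le j\le r-1$, regularity and $L\ge2$ give
$$\ln\frac{b(n_j)}{b(n)}\le\sum_{i=j-1}^{k-1}D_i\le D_k\sum_{i=j-1}^{k-1}L^{k-i}\le d_j.$$
For $2\le j\le r$, it follows that
$$p_{j-1}(c)\,e^{d_{j-1}-2Ld_j}\le b(n)\,e^{2d_{j-1}-2Ld_j}=b(n).$$
For $j=1$, the left side is $e^{-2Ld_1}\le b(1)e^{-d_1}\le b(n)$. Also $e^{d_r}p_r(c)\le e^{D_k}b(2n)=e^2b(n)$. Since $V_\kappa(c,2n)\le V_\kappa(c,n)$ and $4e^2+48<78$, (3) yields
$$\bar h_\kappa(c)(N)\le2V_\kappa(c,n)+78\,n\,b(n).\tag{10}$$
As $N\ge960n$, condition (9) holds with $\alpha=b(n)$ and $C=78$. So $(3N,3b(n))$ is certified.

Under the additional hypothesis, take $\kappa=0$. Then
$$V_0(c,n)\le\sum_{i\ge n}\overline P(c,i)\le B\,n\,b(n).$$
By (10), $\bar h_0(c)(N)\le80Bn\,b(n)\le B\,b(n)\cdot2N$. So $\bar h_0$ certifies $(3N,Bb(n))$.

For general $n$, use the power of two $n'$ in $[n,2n)$. Then $b(n')\le b(n)$, and the deadline is $576Kn'\le2880Ln$. ∎

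**Proof of Corollary 1.** Apply the second sentence of Lemma 2 to the certificates of Theorem 1, and use Markov's inequality as in (1). ∎

## Appendix C. Proofs for Section 4.3

**Proof of Theorem 2.** Let $H=\sum_{k=1}^J1/k$. Choose $t\in\mathbb N$ such that $q=2^{-t}$ satisfies $16H\le1/q<32H$. Put
$$s=22\cdot2^JJ!,\qquad \Lambda=5\ln H,\qquad n_J=\lceil(4\Lambda+1)s\rceil,\qquad\alpha_J=(2q)^J/\sqrt H.$$
Let $c_J$ be the initial stack element of `f(J,t,s)`.

Write $\mathsf F_k,\mathsf L_k,\mathsf R_k$ for pending invocations of `f`, `left` and `right` at *level* $k$. Ignoring intermediate steps, $W$ rewrites the top symbol as follows:

- $\mathsf F_k\to\mathsf L_k\mathsf R_k$ for $k\ge1$, and $\mathsf F_0\to\varepsilon$;
- $\mathsf L_k\to\varepsilon$ (a *wait* at level $k$) or $\mathsf L_k\to\mathsf R_k$, as the scheduler chooses;
- $\mathsf R_k\to\mathsf F_{k-1}$ with probability $q$, and $\mathsf R_k\to\varepsilon$ otherwise.

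In $W'$, the first rule is $\mathsf F_k\to\mathsf R_k\mathsf L_k$.

Let $U$ be the sum of $1/k$ over all waits, where $k$ is the level of the wait. The loop iterations of a wait take $2s/k$ steps. There are fewer than $2^{J+1}$ invocations of `f`, and each accounts for at most $11$ other steps. In both programs, therefore,
$$2sU\le T\le2sU+s.\tag{11}$$

*The upper bound for $W$.* Fix a scheduler. For $1\le d\le J$, let $\zeta_d$ be the first time at which $\mathsf F_d$ is on top. Let $U_d^-$ be the contribution to $U$ of the waits before $\zeta_d$. Let $U_d^+$ be the contribution of the later waits at levels at least $d$. For the least $d\ge1$ with $\zeta_d<\infty$, we have $U=U_d^-+U_d^+$. Hence
$$\mathbb P(U>2\Lambda)\le\sum_{d=1}^J\Big(\mathbb P(\zeta_d<\infty,\ U_d^->\Lambda)+\mathbb P(\zeta_d<\infty,\ U_d^+>\Lambda)\Big).\tag{12}$$
Below a top symbol $\mathsf F_k$, or a top pair $\mathsf L_k\mathsf R_k$, the stack consists of at most one $\mathsf R_l$ for each $l>k$.

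Give $\mathsf F_k$ the weight $(2q)^k$, and give $\mathsf L_k$ and $\mathsf R_k$ half of that weight each. Every rule other than a wait preserves the expected total weight. When $\mathsf L_k$ is on top, the total weight is at most $\frac32(2q)^k$, since $q\le\frac14$. A wait therefore removes at least a third of it.

It follows that the total weight, multiplied by $(3/2)^{\text{number of waits}}$, is a nonnegative supermartingale started at $(2q)^J$. All waits before $\zeta_d$ have level above $d$, so $U_d^->\Lambda$ requires more than $\Lambda d$ of them. Optional stopping gives
$$\mathbb P(\zeta_d<\infty)\le(2q)^{J-d},\qquad\mathbb P(\zeta_d<\infty,\ U_d^->\Lambda)\le(2q)^{J-d}(2/3)^{\Lambda d}.\tag{13}$$

Next put $u_k=d/k$ for $k\ge d$, and $u_k=0$ for $k<d$. Give $\mathsf F_k,\mathsf L_k,\mathsf R_k$ the factors $e^{2u_k}$, $e^{u_k}$ and $e^{16qu_k}$. After $\zeta_d$, consider the product of the factors on the stack, multiplied by $e^{u_k}$ for each wait at level $k$ since $\zeta_d$.

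This process is a supermartingale. For the rules of $\mathsf F_k$ and $\mathsf L_k$, this follows from $16q\le1$. For the rule of $\mathsf R_k$, we have $u_{k-1}\le\min\{1,2u_k\}$, and so
$$1+q(e^{2u_{k-1}}-1)\le1+7qu_{k-1}\le e^{16qu_k}.$$
Its value at $\zeta_d$ is at most $e^{2+16qdH}\le e^{3d}$, and its final value is $e^{dU_d^+}$. Therefore
$$\mathbb P(\zeta_d<\infty,\ U_d^+>\Lambda)\le(2q)^{J-d}e^{(3-\Lambda)d}.\tag{14}$$

For large $J$, both $(2/3)^\Lambda$ and $e^{3-\Lambda}$ are at most $H^{-2}$. Also $1/(2q)<16H$. Combining (11)–(14), for large $J$,
$$\overline P_W(c_J,n_J)\le2(2q)^J\sum_{d\ge1}(16/H)^d\le\alpha_J.$$

*The lower bound for $W'$.* Use the scheduler that never waits until $\mathsf F_0$ has appeared, and always waits afterwards. Until then, the run is a depth-first search of a binary tree whose edges are open independently with probability $q$.

Let $\pi_k$ be the probability of an open path from a given node of level $k$ to level $0$. Then $\pi_0=1$ and
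$$\pi_k=2q\pi_{k-1}(1-q\pi_{k-1}/2).$$
Thus $\pi_k\le(2q)^k$, and
$$\pi_J\ge(2q)^J\Big(1-\frac q2\sum_{k\ge0}(2q)^k\Big)\ge\frac34(2q)^J.$$

Condition on success, and consider the first open path found. At level $k$, it uses the first child with probability $q\pi_{k-1}/\pi_k\ge\frac12$. In that case $\mathsf L_k$ is still pending when $\mathsf F_0$ appears, and it later waits.

The contribution of these waits to $U$ lies in $[0,H]$ and has conditional mean at least $H/2$. It is therefore at least $H/4$ with conditional probability at least $\frac13$. By (11),
$$\mathbb P(T\ge sH/2)\ge\tfrac14(2q)^J=\tfrac14\sqrt H\,\alpha_J.$$
As $J\to\infty$, we have $\ln\ln(1/\alpha_J)\sim\ln J\sim H$ and $n_J\sim20s\ln H$. Hence $\rho_Jn_J\sim\frac25sH$, which is less than $sH/2$ for large $J$. This proves the claim for $W'$.

*Transfer of certificates.* Let $h$ be a ranking profile function for $W$. Fix a valuation, and let $c_{\mathrm l}$ and $c_{\mathrm r}$ be the corresponding initial stack elements of `left` and `right`. At the first call in `f`, two applications of (R) show that the value of $h$ is at least
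$$\tau*h(c_{\mathrm l})*\tau*h(c_{\mathrm r}).$$
Redefine the value at the second call to be $\tau*h(c_{\mathrm l})$, for every valuation. Since convolution is commutative, the result is a ranking profile function for $W'$, and its value at $c_J$ is unchanged. The symmetric construction goes from $W'$ to $W$. So the same pairs are certified at $c_J$ in both programs. ∎
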